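\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\hr}{\widehat\rho}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\wrho}{\widetilde\rho}
\newcommand{\wa}{\widetilde\alpha}

\begin{document}

\begin{center}
{\Large Robust multiple-set linear canonical analysis in high dimension: no loss of accuracy, and a barrier at $\sqrt n$ outliers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study multiple-set linear canonical analysis (MSLCA) when the dimension of each set is a fixed fraction of the sample size $n$. The data are elliptical, with no moment assumption, and an adversary replaces $m$ observations. We construct a robust MSLCA that reproduces, to any fixed accuracy, the leading canonical coefficients and directions of an uncontaminated Gaussian sample of the same size. It tolerates a positive fraction of outliers and is computed from semidefinite programs of size $n^{O(1)}\exp\{O(m^2n^{-1}\log^2(en/m))\}$. The size is polynomial when $m=O(\sqrt{n/\log n})$. We deduce a robust test for mutual non-correlation which, for two sets, reaches the detection threshold known for clean Gaussian data. Conversely, when $m/\sqrt n\to\infty$, the outliers can hide almost perfect correlations from every polynomial statistic of degree up to a constant times $m^2/n$.

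\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the linear relations among $K\geq2$ random vectors (\cite{nkiet}). A single outlier can bring its first empirical coefficient arbitrarily close to the largest possible value. Demby Bivigou and Nkiet \cite{source} therefore based the analysis on the minimum covariance determinant (MCD) estimator. For elliptical distributions they obtained bounded influence functions, limit laws and a test for mutual non-correlation. Their results concern a fixed dimension and an infinitesimal contamination. The MCD estimator also discards part of the sample, is defined by a search over subsets, and degenerates when the total dimension exceeds the sample size $n$. This leaves the underlying question open: how many outliers can MSLCA withstand, with what loss of accuracy, and at what computational cost?

The question is most delicate when the dimensions are proportional to $n$. The empirical coefficients are then inconsistent, and success depends on exact constants. For two Gaussian sets, the detection threshold and the accuracy of the canonical directions are known (\cite{bao},\cite{johnstone},\cite{bykhovskaya}). The robust methods known to us do not preserve such constants under contamination. Tyler's estimator \cite{tyler} imitates the Gaussian covariance estimator in this regime when there are no outliers (\cite{zhang}). With a fraction $\varepsilon$ of outliers in dimension $p$, the first efficient covariance estimators needed more than $p^2$ observations (\cite{dkklms}). This was lowered to about $p+\varepsilon^2p^2$ in \cite{dhpt}, up to factors that grow with $p$. Robustness at a sharp threshold has been obtained for a different problem, the stochastic block model (\cite{ding}).

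In this paper we show that no accuracy need be lost, to first order, for any elliptical law and any $m=o(n)$ outliers. The dimension of each set may be any fixed fraction of $n$, and the total dimension may exceed $n$. The cost is computational: the logarithm of the size of our programs is $m^2/n$, up to logarithmic factors. We prove a lower bound of the same order for the degree of polynomial tests, and we give a reduction from the planted sparse vector problem. These two results are evidence that $\sqrt n$ outliers is the limit of polynomial time. They are not an unconditional lower bound for all algorithms.

The main difficulty is that every observation has leverage of order one. Deleting one good observation already changes the covariance estimator by a constant in operator norm, and a bad observation of ordinary size can mask a true correlation. We look for weights under which a bound on the canonical coefficients survives the deletion of any small set of observations. The key point is that the weights and a proof of this stability can be found together, by one convex program. Stability under deletion is a familiar principle (\cite{steinhardt},\cite{dhpt}). Equalizing leverages is Tyler's idea. Controlling large subsets through smaller ones was used for restricted isometries in \cite{koiran} and \cite{dkwb}. Our lower bound adapts the hidden direction construction of \cite{dks}; related bounds for subspaces and regression are in \cite{mao} and \cite{adil}.

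Section 2 presents the model and Section 3 the robust analysis. The main theorem is stated in Section 4. Section 5 treats the test and the computational barrier. All proofs are given in Section 6.

\section{Multiple-set canonical analysis in high dimension}

We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert_\infty$ for the operator norm, and $\succeq$ for the order on symmetric matrices and quadratic forms.

\subsection{Multiple-set linear canonical analysis}

Let $G=(G_1,\dots,G_K)$ have distribution $N(0,V)$ in $\X=\R^{p_1}\times\cdots\times\R^{p_K}$, and put $q=\dim\X$. Let $\Phi$ be the block diagonal part of $V$, with blocks $V_1,\dots,V_K$. The canonical coefficients $\rho_1\geq\cdots\geq\rho_q$ are the eigenvalues of
\[
T=\Phi^{-1/2}(V-\Phi)\Phi^{-1/2}.
\]
The canonical directions are the images under $\Phi^{-1/2}$ of the eigenvectors. We assume:

\bigskip
\noindent$(\mathcal A_1)$: $K$ is fixed, each $V_k$ is invertible, and $p_k/n\to c_k\in(0,1)$.
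\bigskip

\noindent Nothing is assumed about the rank of $T$ or the conditioning of $V$.

Let $G^{(1)},\dots,G^{(n)}$ be independent copies of $G$, which we call the \textit{ideal sample}. For $\alpha=(\alpha_1,\dots,\alpha_K)\in\X$ put $g_i(\alpha)=(\alpha_k^\top G^{(i)}_k)_{k\leq K}\in\R^K$. Fix a symmetric $K\times K$ matrix $D$ with $\Vert D\Vert_\infty\leq K$, and consider
\begin{equation}\label{quot}
\frac{\sum_ig_i(\alpha)^\top Dg_i(\alpha)}{\sum_i|g_i(\alpha)|^2}.
\end{equation}
Let $\hr_1\geq\cdots\geq\hr_q$ and $\ha^{(1)},\dots,\ha^{(q)}$ be the eigenvalues and eigenvectors of this Rayleigh quotient. When $D$ has zeros on the diagonal and ones elsewhere, they form the usual empirical MSLCA of the ideal sample. Other choices weight the pairs of sets, as in \cite{tenenhaus}.

\subsection{The observed sample}

The ideal sample is not observed. We are given an integer $m\geq1$ and vectors $X^{(1)},\dots,X^{(n)}$ satisfying:

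\bigskip
\noindent$(\mathcal A_2)$: there are a set $\I$ of $n-m$ indices and numbers $r_i>0$ such that $X^{(i)}=r_iG^{(i)}$ for all $i\in\I$.
\bigskip

\noindent The set $\I$, the $r_i$ and the other $m$ observations are arbitrary, and may depend on the whole ideal sample. This covers every elliptical law centered at $0$ with no atom there. Indeed, such a law is that of $\varrho V^{1/2}Z/|Z|$ with $Z$ standard normal, and we may take $G=V^{1/2}Z$ and $r=\varrho/|Z|$. We put $y_i(\alpha)=(\alpha_k^\top X_k^{(i)})_{k\leq K}$.

\section{Robust multiple-set linear canonical analysis}

\subsection{A semidefinite program for the weights}

Fix $\eta>0$ and integers $2\leq\ell\leq s\leq n$. Put
\[
\Omega_\lambda=\lambda I-D,\qquad S_k(w)=\sum_iw_iX_k^{(i)}X_k^{(i)\top}.
\]
Let $\X'$ be a subspace of $\X$, and let $\lambda\in\R$ and $\kappa\geq0$. The program $\mathcal P(\X',\lambda,\kappa)$ asks for weights $w_i\geq0$, symmetric $K\times K$ matrices $\Theta_i$, and a symmetric matrix $N$ with $K\times K$ blocks $N_{ii'}$, $1\leq i,i'\leq n$, such that:

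\begin{itemize}
\item[(P1)] $S_k(w)\succeq I$ for all $k$, and $w_iX_1^{(i)}X_1^{(i)\top}\preceq(c_1+\eta)S_1(w)$ for all $i$;
\item[(P2)] $\Theta_i\succeq\kappa w_iI$ and $\Theta_i\succeq w_i(\Omega_\lambda+\kappa I)$ for all $i$;
\item[(P3)] for all $\alpha\in\X'$ and $v_1,\dots,v_n\in\R^K$, with $y_i=y_i(\alpha)$,
\[
\sum_i\left(w_iy_i^\top\Omega_\lambda y_i-2v_i^\top\Theta_iy_i+v_i^\top\Theta_iv_i\right)\geq\sum_{i,i'}v_i^\top N_{ii'}v_{i'};
\]
\item[(P4)] for every set $E$ of $\ell$ indices and all $v_i\in\R^K$,
\[
\sum_{i\in E}v_i^\top N_{ii}v_i+\frac{s-1}{\ell-1}\sum_{i,i'\in E,\ i\neq i'}v_i^\top N_{ii'}v_{i'}\geq0.
\]
\end{itemize}

\noindent All of these are linear matrix inequalities in $(w,\Theta,N)$. There are $O(n^2)$ unknowns, and the total size is $n^{O(1)}\binom n\ell$. Condition (P1) says that no weighted leverage in the first set is much above the average $p_1/n$. Its role is to undo the factors $r_i$. The other conditions give stability under deletion.

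\begin{Pro}\label{stab}
If (P2)--(P4) hold, then for every $\alpha\in\X'$ and every set $S$ of at most $s$ indices,
\[
\kappa\sum_{i\in S}w_i|y_i|^2\leq\min\Big\{\sum_{i=1}^nw_iy_i^\top\Omega_\lambda y_i,\ \sum_{i\notin S}w_iy_i^\top\Omega_\lambda y_i\Big\}.
\]
\end{Pro}

\subsection{Estimation of the coefficients and directions}

Fix the number $d$ of components, a number $\kappa>0$ and meshes $h_1,\dots,h_d>0$. Put $\Lambda_j=h_j\mathbb Z\cap[-K-1,K+1]$ and $\X^{(1)}=\X$. For $j=1,\dots,d$:
\begin{enumerate}
\item Let $\wrho_j$ be the smallest $\lambda\in\Lambda_j$ for which $\mathcal P(\X^{(j)},\lambda,0)$ is feasible.
\item Take the weights $w$ of any solution of $\mathcal P(\X^{(j)},\wrho_j+3h_j,\kappa)$. Let $\wa^{(j)}$ maximize $\sum_iw_iy_i^\top Dy_i/\sum_iw_i|y_i|^2$ over $\X^{(j)}\setminus\{0\}$.
\item Put $\X^{(j+1)}=\{\alpha\in\X^{(j)}:\sum_iw_iy_i(\alpha)^\top y_i(\wa^{(j)})=0\}$.
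\end{enumerate}
If a step has no solution, the remaining outputs are arbitrary.

\section{Asymptotics for the robust analysis}

Angles between lines of $\X$ are measured in the inner product $\alpha^\top\Phi\beta$.

\begin{Theo}\label{main}
Assume $(\mathcal A_1)$, and fix $d\geq1$ and $\delta\in(0,1)$. There are positive constants $\varepsilon,\eta,\kappa,h_1,\dots,h_d$ and integers $L_0,L$, depending only on $d,\delta,K,c_1,\dots,c_K$, with the following property. Take
\begin{equation}\label{ell}
s=L_0m,\qquad\ell=2+\Big\lfloor L\frac{m^2}n\log\frac{en}m\Big\rfloor.
\end{equation}
With probability tending to one, uniformly in $V$, the following holds simultaneously for all $m\leq\varepsilon n$ and all samples satisfying $(\mathcal A_2)$. Let $j\leq d$ be such that $\hr_l-\hr_{l+1}\geq\delta$ for all $l<j$. Then:

\smallskip
\noindent(i) $|\wrho_j-\hr_j|\leq\delta$;

\noindent(ii) if also $\hr_j-\hr_{j+1}\geq\delta$, the angle between the lines spanned by $\wa^{(j)}$ and $\ha^{(j)}$ is at most $\delta$.

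\smallskip
\noindent The procedure uses a bounded number of programs, each of size at most
\[
n^{O(1)}\exp\Big\{2L\frac{m^2}n\log^2\frac{en}m\Big\}.
\]
\end{Theo}

\noindent No gap is needed for the first coefficient. Letting $\delta$ tend to zero slowly enough gives the following statement.

\begin{Cor}\label{noloss}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$ with $m=o(n)$. The tuning constants can be chosen so that $\wrho_1-\hr_1\to0$ in probability. If the first $d$ gaps are bounded away from zero in probability, then for all $j\leq d$ both $\wrho_j-\hr_j$ and the angle in (ii) tend to zero in probability. If $m=o(\sqrt{n/\log n})$, one can take $\ell=2$.
\end{Cor}

\noindent So the limits found for separated Gaussian canonical coefficients and directions, such as those of \cite{bao} and \cite{bykhovskaya}, are attained with heavy tails and outliers. The result is of first order and does not describe fluctuations. We have not optimized the constants.

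\begin{Rmq}\label{time}
Exact decisions about feasibility are not needed. Suppose that the data, the $r_i^{\pm1}$ and the $\Vert V_k^{\pm1}\Vert_\infty$ are bounded by $2^b$. The proof applies to every feasible point. Whenever it requires feasibility, it exhibits a feasible ball of radius $2^{-b'}$ within distance $2^{b'}$ of the origin, with $b'=O(b+\log n)$. The ellipsoid method \cite{gls} therefore carries out the procedure in a number of arithmetic operations polynomial in $b$ and in the size of the programs.
\end{Rmq}

\section{Robust test for mutual non-correlation}

We now test $\mathcal H_0:T=0$, using the matrix $D$ of the usual MSLCA.

\subsection{Level and power}

Under $\mathcal H_0$ the law of $\hr_1$ does not depend on the $V_k$, so a critical value $t_n$ for it can be simulated. We reject when $\wrho_1>t_n+\delta$. Theorem \ref{main} gives at once:

\begin{Cor}\label{test}
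Under $(\mathcal A_1)$ and $(\mathcal A_2)$ with $m\leq\varepsilon n$,
\[
\PP(\hr_1>t_n+2\delta)-o(1)\leq\PP(\wrho_1>t_n+\delta)\leq\PP(\hr_1>t_n)+o(1),
\]
uniformly in $V$, in the $r_i$ and in the outliers.
\end{Cor}

\begin{Rmq}\label{two}
Let $K=2$ and $c_1+c_2<1$, with a fixed finite set of nonzero canonical correlations. By \cite{bao}, $\hr_1$ tends to $e_0=\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}<1$ under $\mathcal H_0$. It tends to a larger limit when
\begin{equation}\label{bbp}
\rho_1^4>\frac{c_1c_2}{(1-c_1)(1-c_2)}.
\end{equation}
For every such alternative, the robust test with suitable $t_n$ and $\delta$ has both errors tending to zero, under every elliptical law and a positive fraction of outliers. For a single correlation strictly below (\ref{bbp}), no test based on the sample canonical correlations achieves this even with clean Gaussian data (\cite{johnstone}).
\end{Rmq}

\subsection{The cost of more than $\sqrt n$ outliers}

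Let $R$ be an invertible $K\times K$ correlation matrix. Let $a_k$ be independent uniform unit vectors of $\R^{p_k}$, and let $U$ be the $q\times K$ block diagonal matrix with blocks $a_k$. Put
\[
\Delta=U(R/K-I)U^\top,\qquad V=I+\Delta,\qquad\pi=\frac m{2n}.
\]
Each $V_k$ has condition number $K$, and $T=U(R-I)U^\top$. Thus $\rho_1=\lambda_{\max}(R)-1$ can be arbitrarily close to its maximum $K-1$. Given $U$, draw $n$ independent observations from
\begin{equation}\label{mix}
(1-\pi)N(0,V)+\pi N\Big(0,\ I-\frac{1-\pi}\pi\Delta\Big),
\end{equation}
which is well defined because $\Delta\preceq0$. Let $\PP_1$ be the resulting law, and let $\PP_0$ be the law of a standard normal sample. Under $\PP_1$ there are at most $m$ outliers with probability at least $1-e^{-m/6}$.

\begin{Theo}\label{low}
Assume $(\mathcal A_1)$ and $m\leq n$. There are constants $b,C>0$, depending only on $K$ and the $c_k$, such that for large $n$ every polynomial $f$ in the data of degree at most $bm^2/n$ satisfies
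\[
|\E_1f-\E_0f|\leq C\,\frac{\sqrt n}m\,\sqrt{\mathrm{var}_0(f)}.
\]
\end{Theo}

\noindent Suppose that $c_1+c_2<1$. Since $1+\hr_1$ is the norm of the sum of the projections onto the column spaces of the $K$ data matrices, we have $\hr_1\leq K-2+e_0+o_P(1)$ under $\PP_0$. Under $\PP_1$ we have $\hr_1\geq\rho_1-o_P(1)$. If $\rho_1>K-2+e_0$, Corollary \ref{test} therefore separates the two laws for all $\sqrt n\leq m\leq\varepsilon n$. The order $\ell$ in (\ref{ell}) exceeds the degree in Theorem \ref{low} only by a factor $O(\log(en/m))$.

For general algorithms we give a reduction. In the \textit{planted sparse vector problem}, one receives a $Kn\times p$ matrix, where here $p=\min p_k$. Either its rows are independent and standard normal, or their components along a hidden uniform direction have been replaced by independent variables with law $(1-\pi')\delta_0+\pi'N(0,1/\pi')$. One must decide which is the case. We take $\pi'=m/(2Kn)$. No polynomial-time algorithm is known when $m\geq n^{1/2+\gamma}$ with $\gamma>0$; see \cite{barak} and \cite{mao} for this problem and its variants.

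\begin{Pro}\label{red}
Let $m\to\infty$ and fix $R$. Suppose that a test accepts with probability tending to one under $\PP_0$. Suppose also that it rejects with probability tending to one, uniformly over Gaussian samples with $m$ outliers and with $T$ of the form $U(R-I)U^\top$. Then the test, preceded by $O(n^2)$ randomized operations, solves the planted sparse vector problem with error tending to zero.
\end{Pro}

\section{Proofs}

\subsection{Proof of Proposition \ref{stab}}

Let $|S|=s$, and average (P4) over the subsets $E$ of $S$ of size $\ell$. An index belongs to $E$ with probability $\ell/s$, and a pair with probability $\ell(\ell-1)/(s(s-1))$. Hence $\sum_{i,i'\in S}v_i^\top N_{ii'}v_{i'}\geq0$. Taking some $v_i=0$ extends this to $|S|\leq s$.

In (P3), take $v_i=y_i$ for $i\in S$ and $v_i=0$ otherwise. We obtain
\[
\sum_{i=1}^nw_iy_i^\top\Omega_\lambda y_i\geq\sum_{i\in S}y_i^\top\Theta_iy_i.
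\]
The two inequalities in (P2) give the two bounds.

\subsection{Proof of Theorem \ref{main}}

Multiplying $X^{(i)}$ by $r_i$ is compensated by dividing $w_i$ and $\Theta_i$ by $r_i^2$ and $N_{ii'}$ by $r_ir_{i'}$. An invertible linear map within each set changes the solutions only by a common positive factor, which restores $S_k(w)\succeq I$. We may therefore assume that $V_k=I$ and that $X^{(i)}=G^{(i)}$ for $i\in\I$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $d,\delta,K$ and the $c_k$. The abbreviation w.h.p.\ refers to events determined by the ideal sample whose probability tends to one uniformly in $V$. We always have $|\lambda|\leq K+1$, so that $\Vert\Omega_\lambda\Vert_\infty\leq2K+1$.

For $u\in[0,\infty)^n$ define the quadratic forms
\[
B_u(\alpha)=\frac1n\sum_iu_i|g_i(\alpha)|^2,\qquad H_u(\alpha)=\frac1n\sum_iu_ig_i(\alpha)^\top\Omega_\lambda g_i(\alpha).
\]
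The same letters denote their matrices and bilinear forms. We write $B_J,H_J$ when $u$ is the indicator of $J$, and $B,H$ when $u\equiv1$. Put $\Vert\alpha\Vert^2=B(\alpha)$. The $\ha^{(l)}$ are chosen $B$-orthonormal, as functions of the Gram matrix $\sum_iG^{(i)}G^{(i)\top}$. Then
\[
H(\alpha)=\sum_l(\lambda-\hr_l)\,B(\alpha,\ha^{(l)})^2.
\]
Let $A_i\alpha=n^{-1/2}g_i(\alpha)$. Let $A_J$ be obtained by stacking the $A_i$ with $i\in J$, and $A$ by stacking all of them, so that $B=A^\top A$. Finally, $\mathcal U(\zeta)$ is the set of $u\in[0,1+\zeta]^n$ such that $u_i\geq1-\zeta$ for all but at most $2\zeta n$ indices.

\subsubsection{Preliminary lemmas}

The first lemma shows that deleting a few ideal observations cannot create a new large coefficient, although $H_u-H$ is not small in norm.

\begin{Lem}\label{del}
There is $a\geq1$, depending only on the $c_k$, with the following property. For every $\theta>0$ and all small enough $\zeta>0$, w.h.p., for all $u\in\mathcal U(\zeta)$, all $\lambda$ and all $\alpha$:

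\smallskip
\noindent(i) $|\alpha|^2/a\leq\Vert\alpha\Vert^2\leq a|\alpha|^2$ and $\Vert\alpha\Vert^2/a\leq B_u(\alpha)\leq2\Vert\alpha\Vert^2$.

\noindent(ii) For $\beta$ in the span of $\ha^{(1)},\dots,\ha^{(d)}$,
\[
|B_u(\alpha,\beta)-B(\alpha,\beta)|+|H_u(\alpha,\beta)-H(\alpha,\beta)|\leq\theta\Vert\alpha\Vert\Vert\beta\Vert.
\]

\noindent(iii) Let $j=0$, or let $1\leq j\leq d$ with $\hr_j-\hr_{j+1}\geq\delta$. Write $\alpha=\alpha_\parallel+\alpha_\perp$, where $\alpha_\parallel$ is the $B$-orthogonal projection onto the span of $\ha^{(1)},\dots,\ha^{(j)}$. If $\lambda\geq\hr_{j+1}$, then
\[
H_u(\alpha)\geq H(\alpha_\parallel)+\frac{\lambda-\hr_{j+1}}a\Vert\alpha_\perp\Vert^2-\theta\Vert\alpha\Vert^2.
\]
\end{Lem}

\noindent\textit{Proof}. Call $J$ large if $|J^c|\leq2\zeta n$. There are at most $e^{\omega n}$ large sets, where $\omega\to0$ as $\zeta\to0$.

(i) The singular values of a standard Gaussian $|J|\times p_k$ matrix lie within $\sqrt{p_k}+t\sqrt n$ of $\sqrt{|J|}$, except with probability $2e^{-t^2n/2}$ (\cite{davidson}). Take $t=(1-\sqrt{c_k})/4$ and a union bound over the large sets.

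(ii) Left multiplication of the ideal data matrix by an orthogonal matrix preserves its law and the $\ha^{(l)}$. So the vector $(\ha_k^{(l)\top}G_k^{(i)})_{i\leq n}$ has a uniform direction, and its length is at most $\sqrt n$. Hence $n^{-1}\sum_i|g_i(\ha^{(l)})|^4\leq C$ for $l\leq d$, w.h.p. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i(u_i-1)^2|g_i(\beta)|^2\leq C\sqrt\zeta\,\Vert\beta\Vert^2.
\]
A second use of that inequality gives (ii).

(iii) Let $\theta'$ be much smaller than $\min(\delta,\theta)$, and take $\zeta$ so small that (ii) holds with $\theta'$. Let $\mu_l(\cdot)$ be the $l$-th smallest Euclidean eigenvalue.

Fix $\lambda$ and a large set $J$. Let $e_1,\dots,e_{j+1}$ be orthonormal eigenvectors for the smallest eigenvalues of $H_J$. The min--max principle gives
\[
\mu_{j+1}(H)\leq\mu_{j+1}(H_J)+\frac{2K+1}n\sum_{l\leq j+1}\sum_{i\notin J}|g_i(e_l)|^2.
\]
The $e_l$ are independent of the observations outside $J$. Given $e_l$, each $|g_i(e_l)|^2$ with $i\notin J$ is a convex combination of $\chi_1^2$ variables, so $\E\exp(|g_i(e_l)|^2/4)\leq\sqrt2$. Therefore
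\[
\PP\Big(\sum_{i\notin J}|g_i(e_l)|^2>xn\Big)\leq2^{\zeta n}e^{-xn/4}.
\]
Take a union bound over the large sets and over a fine fixed grid of values of $\lambda$. The eigenvalues are $a$-Lipschitz in $\lambda$. So, for small $\zeta$, w.h.p.,
\begin{equation}\label{mu}
\mu_{j+1}(H_J)\geq\mu_{j+1}(H)-\theta'\quad\textrm{for all large }J,\textrm{ all }\lambda\textrm{ and all }j\leq d.
\end{equation}

Now take $\lambda=\hr_{j+1}$. Then $\mu_{j+1}(H)=0$ by Sylvester's law of inertia. Suppose that $H_J(\alpha_\perp)<-(\theta/2)\Vert\alpha_\perp\Vert^2$ for some $\alpha$. By (ii) and the gap condition, every $x$ in the span of $\ha^{(1)},\dots,\ha^{(j)},\alpha_\perp$ then satisfies
\[
H_J(x)\leq-\{\min(\delta,\theta/2)-3\theta'\}\Vert x\Vert^2\leq-2\theta'|x|^2.
\]
This span has dimension $j+1$, which contradicts (\ref{mu}).

Every $u\in\mathcal U(\zeta)$ is within $\zeta$, in the maximum norm, of a convex combination of indicators of large sets. Hence $H_u(\alpha_\perp)\geq-(\theta/2+C\zeta)\Vert\alpha_\perp\Vert^2$ at $\lambda=\hr_{j+1}$. Increasing $\lambda$ adds $(\lambda-\hr_{j+1})B_u(\alpha_\perp)$, which we bound below by (i). The terms of $H_u(\alpha)$ that involve $\alpha_\parallel$ are given by (ii), since $H(\alpha_\parallel,\alpha_\perp)=0$. This proves (iii).\hfill$\square$

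\bigskip

\noindent The second lemma will provide $\Theta$ and $N$. Put $\tau(t)=\sqrt{(t/n)\log(en/t)}$, which is increasing on $[1,n]$.

\begin{Lem}\label{block}
Let $\sigma\in(0,1]$, and let $F$ be a symmetric $q\times q$ matrix that is a function of the Gram matrix. When $F\succeq\sigma B$, put $\G=AF^{-1}A^\top$ and $\Gamma=n^{-1}\sum_i\G_{ii}$, where the $\G_{ii}$ are the $K\times K$ diagonal blocks. W.h.p., if $F\succeq\sigma B$, then:

\smallskip
\noindent(i) $\Vert\G_{EE}-I\otimes\Gamma\Vert_\infty\leq C\sigma^{-1}\tau(|E|)$ for every nonempty set $E$ of indices.

\noindent(ii) Let $|\I^c|=m$ and $\Vert\Omega\Vert_\infty\leq2K+1$, with $\Omega$ symmetric. Suppose that
$F_\I=F-A_{\I^c}^\top(I\otimes\Omega)A_{\I^c}$ satisfies $F_\I\succeq\sigma B$. Then $\G^\I=A_\I F_\I^{-1}A_\I^\top$ satisfies, for every nonempty $E\subset\I$,
\[
\Vert\G^\I_{EE}-I\otimes\Gamma\Vert_\infty\leq C\sigma^{-3}\{\tau(|E|)+\tau(|E|+m)^2\}.
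\]
\end{Lem}

\noindent\textit{Proof}. (i) We have $\Vert\G\Vert_\infty\leq1/\sigma$. Multiply the data matrix by an independent uniform $O\in SO(n)$. This preserves its law, $F$ and $\Gamma$, and replaces $\G$ by $(O\otimes I)\G(O\otimes I)^\top$, whose conditional mean is $I\otimes\Gamma$. The quadratic form of this matrix at a fixed unit vector is $(2/\sigma)$-Lipschitz in $O$ for the Hilbert--Schmidt norm.

A $1$-Lipschitz function on $SO(n)$ deviates from its mean by more than $t$ with probability at most $2e^{-bnt^2}$, for an absolute constant $b>0$ (\cite{meckes}, Chapter 5). There are at most $(en/r)^r$ sets of size $r$. For each of them, the operator norm is at most twice the maximum of the form over a net of $9^{Kr}$ unit vectors. A union bound over the nets, the sets and $r$ proves (i).

(ii) Put $Y=F-F_\I$. The identity
\[
F_\I^{-1}=F^{-1}+F^{-1}YF^{-1}+F^{-1}YF_\I^{-1}YF^{-1}
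\]
gives $\G^\I_{EE}=\G_{EE}+\G_{E\I^c}Z\G_{\I^cE}$ with $\Vert Z\Vert_\infty\leq C/\sigma$. Since $\G_{E\I^c}$ is an off-diagonal block, (i) applied to $E\cup\I^c$ bounds its norm by $C\sigma^{-1}\tau(|E|+m)$. This step is deterministic, so it holds for every $\I$.\hfill$\square$

\bigskip

\noindent The third lemma shows that (P1) recovers the radial factors in spite of the outliers.

\begin{Lem}\label{wts}
For every $\zeta\in(0,1)$ there are $\eta,\varepsilon>0$ and an integer $L_0\geq3$ with the following property. W.h.p., for all $m\leq\varepsilon n$ and all outliers, every $w$ satisfying (P1) has a positive multiple, again denoted by $w$, such that $w\mathbf 1_{S^c}\in\mathcal U(\zeta)$ for some $S\supset\I^c$ with $|S|\leq L_0m$.
\end{Lem}

\noindent\textit{Proof}. Put $c=c_1$. Let $P=QQ^\top$ be the projection onto the column space of the first ideal data matrix, where $Q$ has orthonormal columns and rows $q_i^\top$. Lemma \ref{block}(i) with $F=B$ gives
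\begin{equation}\label{hat}
\Vert P_{EE}-(p_1/n)I\Vert_\infty\leq C\tau(|E|)\quad\textrm{for all }E.
\end{equation}
The vector $(P_{ii'})_{i'\neq i}$ has a uniform direction and squared length $P_{ii}(1-P_{ii})$. Except with exponentially small probability, a standard normal vector of $\R^{n-1}$ has squared length at most $2n$ and fewer than $\zeta n/2$ coordinates in $[-\zeta/4,\zeta/4]$. So there is $b=b(\zeta,c)>0$ such that, w.h.p.,
\begin{equation}\label{spread}
\sum_{i'\in E}P_{ii'}^2\geq b\quad\textrm{whenever }i\notin E\textrm{ and }|E|\geq\zeta n.
\end{equation}

Let $\zeta_0<c/2$ be small in terms of $\zeta$ and $c$. Let $J\subset\I$ consist of the $\lceil\zeta_0n\rceil$ indices of $\I$ with the largest weights. The smallest weight in $J$ is positive, since otherwise $S_1(w)$ would have rank at most $|J|+m<p_1$. Rescale $w$ so that this weight is $1$.

Let $u\in(0,\infty)^n$ satisfy $u=w$ on $J$ and $u\geq w$ on $\I$. Let $f_i(u)=u_iq_i^\top(\sum_{i'}u_{i'}q_{i'}q_{i'}^\top)^{-1}q_i$ be the leverages of the ideal sample with these weights. We claim that
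\begin{equation}\label{excess}
\sum_{i\in J}\big(f_i(u)-c-\eta\big)_+\leq m.
\end{equation}
Indeed, append the $m$ outliers with their weights $w_i$. Each $f_i(u)$ decreases. The total decrease equals the sum of the leverages of the appended observations, so it is at most $m$. The new weighted Gram matrix dominates $S_1(w)$, so by (P1) the new leverages in $J$ are at most $c+\eta$. This proves (\ref{excess}).

Let $E=\{i\in\I:w_i<1-\zeta\}$, and suppose that $|E|\geq\zeta n$. Take $u=w$ on $J$, $u=1-\zeta$ on $E$, and $u=1$ elsewhere. Lowering the weights in $J$ to $1$ raises all leverages outside $J$, so it lowers the total leverage of $J$. Therefore
\[
\sum_{i\in J}f_i(u)\geq\sum_{i\in J}q_i^\top\Big(I-\zeta\sum_{i'\in E}q_{i'}q_{i'}^\top\Big)^{-1}q_i\geq\sum_{i\in J}\Big(P_{ii}+\zeta\sum_{i'\in E}P_{ii'}^2\Big).
\]
By (\ref{hat}) and (\ref{spread}), this is at least $|J|(c+\zeta b-o(1))$. That contradicts (\ref{excess}) if $\eta\leq\zeta b/4$ and $\varepsilon\leq\zeta_0\zeta b/4$. Hence $|E|<\zeta n$.

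Next take $u=w$ on $J$ and $u=1$ elsewhere. By (\ref{hat}) we have $P_{JJ}\succeq c'I$, where $c'$ is as close to $c$ as we wish when $\zeta_0$ is small. For $i\in J$, the Woodbury identity gives
\[
f_i(u)=w_i\Big[\big(P_{JJ}^{-1}+\mathrm{diag}(w_{i'}-1)_{i'\in J}\big)^{-1}\Big]_{ii}\geq\frac{w_ic'}{1-c'+w_ic'}.
\]
If $w_i>1+\zeta$, this is at least $c+c(1-c)\zeta/3$. Take $\eta\leq c(1-c)\zeta/6$. Then (\ref{excess}) shows that at most $6m/(c(1-c)\zeta)$ indices of $\I$ have $w_i>1+\zeta$. Let $S$ consist of these indices and $\I^c$. The lemma follows with $L_0=\lceil7/(c(1-c)\zeta)\rceil$ and $\varepsilon\leq\zeta/L_0$.\hfill$\square$

\subsubsection{Proof of the theorem}

\noindent\textit{Choice of the constants.} Put $\kappa=\delta/(4a)$. Take $h_d$ small in terms of $d,\delta,K$ and the $c_k$, and put $h_{j-1}=h_j^6$ and $\theta=h_1^2$. Lemma \ref{del} gives $\zeta$, and Lemma \ref{wts} gives $\eta$ and $L_0$. We then take $L$ large, and finally $\varepsilon$ small.

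For small $\varepsilon$ we have $\ell\leq3m\leq s\leq n$. Since $\ell\geq L(m^2/n)\log(en/m)\geq m^2/n$, we also have $\log(en/\ell)\leq2\log(en/m)$. Together with $\binom n\ell\leq(en/\ell)^\ell$, this gives the stated size of the programs. It also gives
\begin{equation}\label{small}
\frac s\ell\{\tau(\ell)+\tau(\ell+m)^2\}\leq L_0\Big(\sqrt{2/L}+4/L\Big).
\end{equation}

We argue by induction on $j$. Write $h=h_j$. The induction hypothesis is that $\dim\X^{(j)}=q-j+1$ and
\begin{equation}\label{ind}
|B(\alpha,\ha^{(l)})|\leq h^2\Vert\alpha\Vert\qquad(\alpha\in\X^{(j)},\ l<j).
\end{equation}
It is trivial for $j=1$. We work on the events of the three lemmas. Lemma \ref{block} is used only for $F=B$ and for the finitely many forms (\ref{F}) below.

\bigskip
\noindent\textit{Step 1: feasibility.} Let $\lambda\in\Lambda_j$ with $\lambda\geq\hr_j+2h$. We show that $\mathcal P(\X^{(j)},\lambda,0)$ is feasible, and that $\mathcal P(\X^{(j)},\lambda,\kappa)$ is feasible if $\hr_j-\hr_{j+1}\geq\delta$. Put
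\begin{equation}\label{F}
F(\alpha)=H(\alpha)+(2K+2)\sum_{l<j}B(\alpha,\ha^{(l)})^2-\frac ha\Vert\alpha\Vert^2.
\end{equation}
This form is a function of the Gram matrix. Let $F_J$ be the same form with $H$ replaced by $H_J$. By (\ref{ind}), $F_J\leq H_J$ on $\X^{(j)}$. Lemma \ref{del}(iii), applied with $j-1$, gives
\begin{equation}\label{pos}
F_J\succeq\frac h{2a}B\qquad\textrm{whenever }|J^c|\leq2\zeta n.
\end{equation}
Suppose now that $\hr_j-\hr_{j+1}\geq\delta$. The same lemma, applied with $j$, gives
\[
F_J(\alpha)\geq\frac h{2a}\Vert\alpha\Vert^2+\frac\delta a\Vert\alpha_\perp\Vert^2.
\]
Lemma \ref{del}(ii), with $u$ the indicator of $\{2,\dots,n\}$, gives $|A_1\alpha_\parallel|^2\leq\theta\Vert\alpha\Vert^2$. Hence $|A_1\alpha|^2\leq2\theta\Vert\alpha\Vert^2+2\Vert\alpha_\perp\Vert^2$. We have shown that
\begin{equation}\label{one}
F_J(\alpha)\geq\sigma_0|A_1\alpha|^2,
\end{equation}
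where $\sigma_0=h/(2a)$ in general, and $\sigma_0=\delta/(2a)=2\kappa$ when the $j$-th gap is at least $\delta$.

Take $\G,\Gamma,\G^\I$ from Lemma \ref{block}, with $\sigma=h/(2a)$ and $\Omega=\Omega_\lambda$. For $x\in\R^K$ we have
\[
x^\top\G_{11}^{-1}x=\min\{F(\alpha):A_1\alpha=x\},\qquad F(\alpha)=F_{\{2,\dots,n\}}(\alpha)+(A_1\alpha)^\top\Omega_\lambda A_1\alpha.
\]
So (\ref{one}) gives $\G_{11}^{-1}\succeq\sigma_0I$ and $\G_{11}^{-1}\succeq\Omega_\lambda+\sigma_0I$. Since $F\preceq(4K+3)B$, we also have $\Gamma\succeq(4K+3)^{-1}\mathrm{diag}(p_k/n)$. Moreover $\G_{11}-\Gamma=o(1)$ by Lemma \ref{block}(i). If $\beta$ is a small enough constant multiple of $h_1$, the matrix $\Theta=(\Gamma+\beta I)^{-1}$ therefore satisfies
\begin{equation}\label{theta}
\Theta\succeq\tfrac34\sigma_0I,\qquad\Theta\succeq\Omega_\lambda+\tfrac34\sigma_0I.
\end{equation}

Set to zero all the unknowns that involve an index outside $\I$. On $\I$, take $w_i=1$, $\Theta_i=\Theta$ and
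\[
N=(I\otimes\Theta)\Big\{I\otimes\Big(\Gamma+\frac\beta2I\Big)-\G^\I\Big\}(I\otimes\Theta).
\]
Condition (P2) follows from (\ref{theta}).

For (P3), put $z=(\Theta v_i)_{i\in\I}$. For $\alpha\in\X^{(j)}$, the left side of (P3) minus the right side is at least
\begin{equation}\label{square}
nF_\I(\alpha)-2\sqrt n\,z^\top A_\I\alpha+z^\top\G^\I z+\frac\beta2|z|^2
=F_\I\big(\sqrt n\,\alpha-F_\I^{-1}A_\I^\top z\big)+\frac\beta2|z|^2,
\end{equation}
which is nonnegative.

For (P4), let $E\subset\I$ with $|E|\leq\ell$. By Lemma \ref{block}(ii), the matrix $\G^\I_{EE}-I\otimes\Gamma$ has norm at most $\xi=Ch^{-3}\{\tau(\ell)+\tau(\ell+m)^2\}$. Its block diagonal part has norm at most $\xi$, and the rest has norm at most $2\xi$. As $(s-1)/(\ell-1)\leq2s/\ell$, the form in (P4) is at least
\[
\Big(\frac\beta2-\frac{5s\xi}\ell\Big)\sum_{i\in E}|\Theta v_i|^2.
\]
By (\ref{small}), the factor in front is at least $\beta/4$ when $L$ is large.

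Finally, apply Lemma \ref{block}(ii) with $F=B$, $\Omega=I$ and $\sigma=1/a$. It shows that the leverages of the first set within $\I$ are at most $p_1/n+C\{\tau(1)+\tau(m+1)^2\}$. For small $\varepsilon$ and large $n$ this is at most $c_1+\eta/2$. So (P1) holds once all the unknowns are multiplied by a large common factor.

For Remark \ref{time}, note that this solution has slack in all the constraints on $\I$, and that (\ref{square}) is positive definite. For $i\notin\I$, take instead $w_i=\omega$, $\Theta_i=(2K+3)\omega I$ and $N_{ii}=\omega I$. This index adds at least $\omega(|v_i|^2-C|y_i|^2)$ to (\ref{square}). With $\omega=2^{-O(b+\log n)}$, all the constraints then hold with slack $2^{-O(b+\log n)}$, and this remains true in the original coordinates.

\bigskip
\noindent\textit{Step 2: the coefficient.} By (\ref{ind}), the $B$-orthogonal projection onto the span of $\ha^{(j)},\dots,\ha^{(q)}$ moves each $\alpha\in\X^{(j)}$ by at most $Ch^2\Vert\alpha\Vert$. It is therefore injective on $\X^{(j)}$, and it is onto because the dimensions agree. So there is $\alpha^*\in\X^{(j)}$ with $\Vert\alpha^*-\ha^{(j)}\Vert\leq Ch^2$.

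Take any solution of $\mathcal P(\X^{(j)},\lambda,0)$. Rescale it as in Lemma \ref{wts}, which preserves (P2)--(P4), and put $u=w\mathbf 1_{S^c}$. All the outliers lie in $S$, so Proposition \ref{stab} gives $H_u\geq0$ on $\X^{(j)}$. By Lemma \ref{del}(i) and (ii),
\begin{equation}\label{star}
H_u(\alpha^*)=\lambda-\hr_j+O(h^2),\qquad B_u(\alpha^*)=1+O(h^2).
\end{equation}
Hence $\lambda\geq\hr_j-h$. Together with Step 1, this yields
\[
\hr_j-h\leq\wrho_j\leq\hr_j+3h,
\]
which proves (i).

\bigskip
\noindent\textit{Step 3: the direction.} Suppose that $\hr_j-\hr_{j+1}\geq\delta$. The value $\lambda=\wrho_j+3h$ lies in $[\hr_j+2h,\hr_j+6h]$, so $\mathcal P(\X^{(j)},\lambda,\kappa)$ is feasible. Take any solution, with $S$ and $u$ as in Step 2, and put
\[
\mathcal Q(\alpha)=\frac1n\sum_{i=1}^nw_iy_i^\top\Omega_\lambda y_i,\qquad M(\alpha)=\frac1n\sum_{i\in S}w_i|y_i|^2.
\]
We have $|\mathcal Q-H_u|\leq(2K+1)M$. On $\X^{(j)}$, Proposition \ref{stab} gives $\kappa M\leq\min(\mathcal Q,H_u)$. Since $\kappa$ does not depend on $h$, it follows that
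\begin{equation}\label{equiv}
\mathcal Q\leq CH_u\quad\textrm{and}\quad H_u+M\leq C\mathcal Q\qquad\textrm{on }\X^{(j)}.
\end{equation}

The vector $\wa=\wa^{(j)}$ minimizes $\mathcal Q/(B_u+M)$ on $\X^{(j)}$. Normalize it by $B_u(\wa)+M(\wa)=1$, so that $\Vert\wa\Vert^2\leq a$. Comparing it with $\alpha^*$ and using (\ref{star}) and (\ref{equiv}), we obtain
\[
H_u(\wa)+M(\wa)\leq Ch.
\]
On the other hand, Lemma \ref{del}(iii) and (\ref{ind}) give
\[
H_u(\wa)\geq\frac\delta a\Vert\wa_\perp\Vert^2-Ch^2.
\]
Thus $\wa$ is within $C\sqrt h$ of a multiple of $\ha^{(j)}$. Since $B_u(\wa)=1+O(h)$ and $B_u(\ha^{(j)})=1+O(\theta)$, a choice of sign gives
\[
\Vert\wa-\ha^{(j)}\Vert\leq C\sqrt h.
\]
By Lemma \ref{del}(i), this proves (ii).

It remains to pass to $j+1$. For $\alpha\in\X^{(j)}$, (\ref{equiv}) gives $M(\alpha)\leq C\Vert\alpha\Vert^2$. The Cauchy--Schwarz inequality for $M$ and Lemma \ref{del}(ii) then give
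\[
\frac1n\sum_iw_iy_i(\alpha)^\top y_i(\wa)=B_u(\alpha,\wa)+M(\alpha,\wa)=B(\alpha,\ha^{(j)})+O(\sqrt h)\Vert\alpha\Vert.
\]
The left side is a nonzero linear form on $\X^{(j)}$ whose kernel is $\X^{(j+1)}$. Since $C\sqrt{h_j}=Ch_{j+1}^3\leq h_{j+1}^2$, the induction hypothesis holds for $j+1$. This completes the proof.

\subsection{Proof of Theorem \ref{low}}

Let $\psi_\nu$ be the orthonormal Hermite polynomials, indexed by multi-indices. Put $\mu=m^2/n$. By the Cauchy--Schwarz inequality, it suffices to prove
\begin{equation}\label{goal}
\sum_{1\leq|\nu|\leq b\mu}(\E_1\psi_\nu)^2\leq C/\mu.
\end{equation}

If $x\sim N(0,I+Y)$, then $\sum_\nu\E\psi_\nu(x)z^\nu/\sqrt{\nu!}=\exp(z^\top Yz/2)$. So $\E\psi_\nu(x)$ vanishes for odd $|\nu|$, and is otherwise a homogeneous polynomial of degree $|\nu|/2$ in $Y$. If $x'\sim N(0,I+Y')$, then as formal power series in $t$,
\begin{equation}\label{herm}
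\sum_\nu t^{|\nu|}\,\E\psi_\nu(x)\,\E\psi_\nu(x')=\det(I-t^2YY')^{-1/2}.
\end{equation}
Indeed, for small $Y,Y'$ and $t=1$ this is Parseval's identity for the two likelihood ratios. Homogeneity gives the general case.

The law (\ref{mix}) is a mixture of the laws $N(0,I+\xi\Delta)$, where $\xi=1$ with probability $1-\pi$ and $\xi=-(1-\pi)/\pi$ otherwise. Thus $\E\xi=0$ and $\E|\xi|^j\leq2\pi^{1-j}$. Let $(U',\xi')$ be an independent copy of $(U,\xi)$, with corresponding matrix $\Delta'$. Put
\[
\varphi(t)=\E_{\xi,\xi'}\det(I-t^2\xi\xi'\Delta\Delta')^{-1/2}.
\]
By (\ref{herm}) and conditional independence, $\sum_{|\nu|=2r}(\E_1\psi_\nu)^2$ is the expectation over $(U,U')$ of the coefficient of $t^{2r}$ in $\varphi(t)^n$. The odd degrees contribute nothing.

Let $z=\max_k|a_k^\top a_k'|=\Vert U^\top U'\Vert_\infty$. The matrix $\Delta\Delta'$ has at most $K$ nonzero eigenvalues, each of modulus at most $z^2$. The coefficient of $t^2$ in $\varphi$ vanishes, because $\E\xi=0$. For $j\geq2$, the coefficient of $t^{2j}$ has modulus at most $4\pi^2(Kz^2/\pi^2)^j$.

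A term of degree $2r$ in $\varphi^n$ takes nonconstant terms from $u\leq r/2$ of the $n$ factors, and $r$ has at most $2^r$ compositions. Also $4n\pi^2=\mu$. For $2\leq r\leq2\mu$, the coefficient of $t^{2r}$ in $\varphi^n$ is therefore at most
\[
\Big(\frac{2Kz^2}{\pi^2}\Big)^r\sum_{u\leq r/2}\frac{\mu^u}{u!}\leq\Big(\frac{8Knz^2}\mu\Big)^r\Big(\frac{2e\mu}r\Big)^{r/2}.
\]
With $p=\min p_k$, the moments of the uniform law on the sphere give $\E z^{2r}\leq K(2r/p)^r$. The expectation of the last display is thus at most $K(C'r/\mu)^{r/2}$, where $C'\geq1$ depends only on $K$ and the $c_k$. For $b=1/(4C')$, the left side of (\ref{goal}) is at most
\[
\frac{KC'}\mu\sum_{r\geq2}r\,2^{-(r-2)}.
\]
This proves (\ref{goal}).

\subsection{Proof of Proposition \ref{red}}

Split the input into $K$ matrices $Z_1,\dots,Z_K$ of size $n\times p$. Draw matrices $E_1,\dots,E_K$ of the same size, such that the $np$ vectors formed by corresponding entries are independent with law $N(0,R)$. Use $Z_k+E_k/n$ as the $k$-th data matrix, after appending $p_k-p$ independent standard normal columns. Then apply the test.

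The Kullback--Leibler divergence between $np$ copies of $N(0,I+R/n^2)$ and $np$ copies of $N(0,I)$ is $O(n^{-2})$. So, if nothing is planted, the law of the data is within $o(1)$ of $\PP_0$ in total variation.

If a vector is planted, condition on the hidden direction. Let $a_k$ be this direction completed with zeros. The same bound allows us to replace the components orthogonal to the $a_k$ by independent standard normal variables. They are independent of the components along the $a_k$. In observation $i$, the latter form a $N(0,R/n^2)$ vector plus $K$ independent sparse variables.

Call $i$ an outlier if one of these $K$ variables is nonzero. The number of outliers is binomial with mean at most $m/2$, so it is at most $m$ with probability tending to one. The other observations agree with a Gaussian sample with covariance
\[
V=I+U(R/n^2-I)U^\top,
\]
for which $T=U(R-I)U^\top$. The test therefore rejects with probability tending to one.

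\end{document}
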